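# On the Exact Cost of Stepsize Oscillation in Adam-Type Algorithms for Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Sun and Hong (2019) bounded the error of a general Adam-type algorithm through the total variation of its effective stepsizes, with a coefficient of order $N=1/(1-\beta)$, where $\beta$ is the momentum parameter. We determine, up to universal constants, how far this bound can be improved.

We replace total variation by a smaller quantity that measures the spread of the square-root stepsizes within one momentum window. For stepsizes that range over a factor $\kappa$, the coefficient drops from $N$ to $\min\{N,\log\kappa\}$. A two-dimensional example gives a matching lower bound on the error floor for every momentum, every range $\kappa\ge2$ and every oscillation budget. We also solve the problem for full-matrix preconditioners. When $\kappa\le N$, the coefficient there is $\sqrt\kappa$ rather than $\log\kappa$.

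## 1 Introduction

An Adam-type algorithm multiplies a moving average of stochastic gradients by a vector $\eta_t$ of effective stepsizes, which is computed from the same gradients. The resulting correlation can turn the mean update into an ascent direction (Reddi et al., 2018).

Two guarantees apply to arbitrary stepsize rules. Chen et al. (2019, Theorem 3.1) showed that the correlation costs at most a multiple of
$$\text{Term B}=\sum_t\|\eta_t-\eta_{t-1}\|_1 .$$
Their coefficient is $(N+1)H^2$, where $H$ bounds the stochastic gradients. They supported the necessity of this term with a numerical example that has no momentum. Guo et al. (2021) assumed instead that the stepsizes lie within a factor $\kappa$ of each other, and obtained an error floor $O(\kappa H^2/N)$.

Momentum makes the first bound worse and the second bound better. This paper finds the true worst case, of which these two bounds turn out to be the extreme regimes.

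**Contributions**

- **(Oscillation measure)** We replace Term B by a *windowed oscillation* $W$, which is never larger and can be tracked with one extra vector. Our bound has no explicit dependence on the dimension.
- **(Tightness)** We construct examples that match the error floor of this bound throughout the parameter range, including its logarithms.
- **(Effect of momentum)** If the stepsizes have range $2$ and change by a relative amount at most $\rho$ per iteration, the floor is $\Theta(H^2\min\{N\rho^2,1/N\})$. The most harmful momentum has $1-\beta\asymp\rho$.
- **(Diagonal versus full matrices)** We determine the exact floor for full-matrix preconditioners. In its dependence on $\kappa$, rotating the eigenvectors can be exponentially more costly than changing the eigenvalues.

**Notations** Square roots of vectors are coordinate-wise, $\|\cdot\|$ is the Euclidean norm, and $e_1,e_2,\dots$ are the coordinate vectors. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\Theta$ and $\asymp$ hide only such constants. We use $0^0=1$.

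## 2 Preliminaries and Adam-Type Algorithms

We minimize $f:\mathbb R^d\to\mathbb R$ using stochastic gradients $g_t$.

> **Algorithm 1. Preconditioned momentum method**
>
> **S0.** Choose $x_1$ and $\beta\in[0,1)$, and set $m_0=0$. For $t=1,\dots,T$:
>
> **S1.** $m_t=\beta m_{t-1}+(1-\beta)g_t$.
>
> **S2.** $P_t=h_t(g_1,\dots,g_t)$, a symmetric positive definite matrix.
>
> **S3.** $x_{t+1}=x_t-P_tm_t$.

The rule is *diagonal* if $P_t=\operatorname{diag}(\eta_t)$. With $\eta_t=\alpha_t/\sqrt{\hat v_t}$, this is the generalized Adam of Chen et al. (2019) with constant momentum.

The total variation of a rule is
$$V=E\sum_{t=2}^T\|P_t-P_{t-1}\|_{\rm op}.$$
For a diagonal rule, $V$ is at most the expectation of Term B. For such a rule we also set $z_1=\sqrt{\eta_1}$ and $z_{t+1}=\beta z_t+(1-\beta)\sqrt{\eta_t}$, and define
$$Q=E\sum_{t=2}^T\|\sqrt{\eta_t}-\sqrt{\eta_{t-1}}\|_\infty^2,\qquad W=\frac1N\,E\sum_{t=1}^T\|\sqrt{\eta_t}-z_t\|_\infty^2 .$$
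Lemma 6.1 shows that $W\le\min\{V,NQ\}$.

Table 1 summarizes the error floors, which are defined formally in Section 3.2. In the table, stepsizes or eigenvalues lie in $[\gamma,\kappa\gamma]$, and "variation $v$" means $V\le v\gamma T$.

**Table 1.** Error floors divided by $H^2$, up to constants. Every entry is capped at $1$. The earlier bounds based on Term B are shown for fixed $d$.

| Constraint | Earlier upper bound | Exact order |
|---|---|---|
| Diagonal, range only | $\kappa/N$ | $\kappa/N$ |
| Diagonal, variation $v\le 1/N$ | $\min\{Nv,\kappa/N\}$ | $v\min\{N,\log\kappa\}$ |
| Diagonal, variation $v\in[1/N,\kappa/N]$ | $\min\{Nv,\kappa/N\}$ | $v\min\{N,\log(e+\frac{\kappa}{Nv})\}$ |
| Diagonal, relative change $\rho$, $\kappa=2$ | $\min\{N\rho,1/N\}$ | $\min\{N\rho^2,1/N\}$ |
| Full matrix, variation $v$ | not treated in those works | $\min\{\frac\kappa N,\ Nv,\ v\sqrt{N\log(1+\frac\kappa N)}\}$ |

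## 3 Sharp Analysis for Generalized Adam

Let $(\mathcal F_t)$ be the filtration of the run, and write $G_t=\nabla f(x_t)$.

**Assumptions**

A1: $\nabla f$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$.

A2: $\|g_t\|\le H$ almost surely.

A3: $E[g_t\mid\mathcal F_{t-1}]=G_t$.

A4: $\gamma_tI\preceq P_t\preceq\kappa\gamma_tI$ for a deterministic, positive, non-increasing sequence $\gamma_t$.

A4 is the range condition of Guo et al. (2021), and is additional to the assumptions of Chen et al. (2019). For non-increasing $\alpha_t$, it holds for Adam, AMSGrad and AdaFom with denominator $\sqrt{\hat v_t}+\epsilon$, with $\kappa=1+H/\epsilon$.

Put $b_t=\kappa\gamma_t$ and $\Gamma=\sum_{t\le T}\gamma_t$, and define
$$D=E\sum_{t=1}^T\langle G_t,P_tG_t\rangle,\qquad S=E\sum_{t=1}^T\|x_{t+1}-x_t\|^2\le H^2\sum_{t=1}^Tb_t^2 .$$
The terms unrelated to oscillation are collected in
$$\mathcal E=\Delta+NH^2b_1+LH^2\sum_{t=1}^Tb_t^2+NL(1+NLb_1)S .$$
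Finally, let $\Phi(0)=0$ and
$$\Phi(w)=w\cdot\min\Big\{N,\ \log(e+\kappa),\ \log\Big(e+\frac{\kappa}{Nw}\Big)\Big\}.$$
This function is non-decreasing.

**Theorem 3.1.** *Under A1–A4, every diagonal rule satisfies*
$$\min_{t\le T}E\|\nabla f(x_t)\|^2\le\frac D\Gamma\le C\Big[\frac{\mathcal E}{\Gamma}+H^2\,\Phi\Big(\frac W\Gamma\Big)\Big].\tag{1}$$
*If $NLb_1\le c$, the term containing $S$ can be deleted from $\mathcal E$.*

**Proof:** Appendix 6.2.2. ∎

For fixed $\beta$ and $\kappa$, the first term of (1) is $O(\log T/\sqrt T)$ when $\gamma_t=t^{-1/2}$. It is $O(1/\sqrt T)$ when $\gamma_t\equiv T^{-1/2}$.

### 3.1 Explanation of the bound

The following remarks give intuition and are not used in the proofs.

- **(The window)** The momentum retains a noise sample for about $N$ iterations. A stepsize can therefore be correlated with the noise in $m_t$ only through the changes it made during that window.
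- **(The square root)** A small relative change $r$ creates a bias proportional to $r$. This bias overcomes descent only for gradients of order $r$, so the objective gains order $\eta r^2$. That is the scale of a squared increment of $\sqrt\eta$.
- **(The logarithm)** A rule can wait for an event of probability $2^{-J}$ on which the momentum noise has size $H\sqrt{J/N}$, and only then raise its stepsize. Each increase does $J$ times more harm for the same variation. Descent during the wait limits $J$ to about $\log\kappa$, and bounded noise limits it to about $N$.

### 3.2 Tightness of the bound (1)

All lower bounds below assume $\kappa\ge2$ and $L\Delta\ge H^2$.

**Theorem 3.2.** *Let $\beta\in[0,1)$ and $0<w\le\kappa/N$. There exist $\gamma_0,\Gamma_0>0$, depending on $\beta,\kappa,w,H,L,\Delta$, with the following property. For every $\gamma\le\gamma_0$ and $T\ge\Gamma_0/\gamma$, there are a problem on $\mathbb R^2$ with i.i.d. additive noise and a diagonal rule such that:*

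1. *A1–A4 hold with $\gamma_t\equiv\gamma$.*
2. *Each of $W$, $V$, $NQ$ and $E[\text{Term B}]$ is at most $w\Gamma$.*
3. *With probability at least $1/2$,*
$$\min_{t\le T}\|\nabla f(x_t)\|^2\ge cH^2\min\{1,\Phi(w)\}.$$

*On $\mathbb R^3$, the rule can be chosen to depend only on the squared gradient coordinates.*

**Proof:** Appendix 6.3.2. ∎

Take $\gamma_t\equiv T^{-1/2}$. Given a constraint, consider the supremum of $\min_{t\le T}E\|\nabla f(x_t)\|^2$ over all dimensions, problems and rules that satisfy A1–A4 and the constraint. The *error floor* is the limit superior of this supremum as $T\to\infty$.

**Corollary 3.1.** *Let $w_0,v,q\in(0,\infty]$. For diagonal rules with $W\le w_0\Gamma$, $V\le v\Gamma$ and $Q\le q\Gamma$, the error floor is*
$$\Theta\big(H^2\min\{1,\Phi(w)\}\big),\qquad w=\min\{w_0,\ v,\ Nq,\ \kappa/N\}.$$
*The same holds with $E[\text{Term B}]$ in place of $V$.*

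**Proof:** Appendix 6.3.3. ∎

For $v\le1/N$, the coefficient $N$ of Chen et al. (2019) therefore has the right order only when $\kappa$ is exponentially large in $N$. The floor $\kappa/N$ of Guo et al. (2021) is optimal when nothing is known about oscillation.

### 3.3 Slowly varying stepsizes and AMSGrad

**Corollary 3.2.** *Let $\kappa=2$ and $\rho>0$. For diagonal rules with $(1+\rho)^{-1}\le(\eta_t)_j/(\eta_{t-1})_j\le1+\rho$ for all $t,j$, the error floor is*
$$\Theta\Big(H^2\min\Big\{\frac{\rho^2}{1-\beta},\ 1-\beta\Big\}\Big).$$

**Proof:** Appendix 6.3.3. ∎

The upper bound behind this corollary is non-asymptotic. For fixed $\beta$, it preserves the $O(T^{-1/2})$ rate when $\rho=O(T^{-1/4})$. A bound through Term B requires $\rho=O(T^{-1/2})$.

For AMSGrad with $\alpha_t=\alpha/\sqrt t$ and $\epsilon\le(\sqrt{\hat v_t})_j\le H$, the stepsizes decrease, so $V\le d\alpha/\epsilon$. The oscillation contribution of order $Nd\cdot\alpha H^2/\epsilon$ in Chen et al. (2019) is then replaced by one of order $\big(N+d\log(e+H/\epsilon)\big)\alpha H^2/\epsilon$.

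## 4 Full-Matrix Preconditioners

The logarithm in (1) relies on all preconditioners sharing one eigenbasis. Without that restriction, the coefficient is
$$\Lambda=\min\Big\{N,\ \sqrt{N\log(1+\kappa/N)}\Big\}.$$

**Theorem 4.1.** *Under A1–A4, every rule satisfies*
$$D\le C\big[\mathcal E+H^2\min\{\kappa\Gamma/N,\ \Lambda V\}\big].\tag{2}$$
*For every $v>0$, the error floor under the constraint $V\le v\Gamma$ is*
$$\Theta\big(H^2\min\{1,\ \kappa/N,\ \Lambda v\}\big).$$
*The lower bound holds in dimension three with i.i.d. additive noise.*

**Proof:** Appendices 6.2.3 and 6.3.4. ∎

For $2\le\kappa\le N$ and $v\le1/N$, the same variation budget thus gives a floor of order $H^2v\log\kappa$ for diagonal rules and $H^2v\sqrt\kappa$ for general rules. For $\kappa\ge25$, the hard rule keeps its eigenvalues fixed and only rotates its eigenvectors.

## 5 Conclusion and Discussion

We determined the worst-case error floor caused by stepsize oscillation, jointly in the momentum, the stepsize range and the oscillation budget. The answer differs sharply between diagonal and full-matrix rules.

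The lower bounds concern the whole class in Algorithm 1. Their rules are designed for the purpose, and their instances may depend on the horizon, so a particular method such as Adam may do better. We treat only constant momentum, and we make no claim that the vanishing remainder $\mathcal E/\Gamma$ is optimal.

## 6 Appendix

### 6.1 Related Work

*General stepsize rules.* The closest results are those of Chen et al. (2019) and Guo et al. (2021). The idea of charging the error to stepsize oscillation belongs to the former. Our treatment of the momentum's tracking error follows the latter, who also work under a weaker noise assumption than A2. Neither paper proves a matching lower bound.

*Specific stepsize rules.* Zou et al. (2019), Alacaoglu et al. (2020), Défossez et al. (2022) and Zhang et al. (2022) exploit particular recursions for $\hat v_t$. We borrow from Ward et al. (2019) and Défossez et al. (2022) the device of comparing with a decorrelated stepsize and absorbing part of the error into the descent term. Dereich and Jentzen (2026) prove a memory error of order $(1-\beta_2)^2$ for RMSprop, under a Polyak–Łojasiewicz condition and non-degenerate noise. This is a related quadratic effect for one rule without momentum.

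*Divergence examples.* Correlating the stepsize with the noise is the mechanism of Reddi et al. (2018), made explicit by Zhou et al. (2019). Our examples build on it by timing the stepsize changes to large deviations of the momentum.

### 6.2 Proofs of the Upper Bounds

#### 6.2.1 Proof of Auxiliary Lemmas

For $k\ge1$, put $p_k=(1-\beta)\beta^{k-1}$ and $\chi_k=2+k/N$. The geometric distribution satisfies $\sum_kp_kk^j\le j!\,N^j$ for integers $j\ge0$. Hence
$$k\le N\chi_k,\qquad\sum_kp_k\chi_k^3\le C.\tag{3}$$
For fixed $k$, we write $\tau=t-k$, and $\sum'$ denotes the sum over $k<t\le T$.

**Lemma 6.1.** *For a diagonal rule, $W\le\min\{V,NQ\}$. If $\gamma_t$ is constant, then also $W\le\kappa\Gamma/N$. For every $k$,*
$$\Big(\sum\nolimits'E\|\sqrt{\eta_t}-\sqrt{\eta_\tau}\|_\infty^2\Big)^{1/2}\le\chi_k\sqrt{NW}.\tag{4}$$

**Proof.** Let $s_t=\sqrt{\eta_t}$ and $r_t=s_t-z_t$. Then $r_1=0$ and $r_t=\beta r_{t-1}+s_t-s_{t-1}$. Minkowski's inequality gives $NW\le N^2Q$.

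For $t\ge2$, the vector $z_t$ is a convex combination $\sum_{j<t}\pi_{t,j}s_j$, and $\sum_{j<l}\pi_{t,j}=\beta^{t-l}$ for $2\le l\le t$. Since $(\sqrt x-\sqrt y)^2\le|x-y|$,
$$\|r_t\|_\infty^2\le\sum_{j<t}\pi_{t,j}\|\eta_t-\eta_j\|_\infty\le\sum_{l=2}^t\beta^{t-l}\|\eta_l-\eta_{l-1}\|_\infty .$$
Summing over $t$ gives $W\le V$. If $\gamma_t\equiv\gamma$, then $\|r_t\|_\infty^2\le\kappa\gamma$, so $W\le\kappa\Gamma/N$.

Finally, $s_t-s_\tau=r_t-r_\tau+N^{-1}\sum_{j=\tau}^{t-1}r_j$, and Minkowski's inequality gives (4). **Q.E.D.**

Define
$$\delta_t=g_t-G_t,\qquad Z_{t,k}=\sum_{j=\max\{1,t-k+1\}}^t\delta_j .$$
By A2 and A3, we have $\|G_t\|\le H$, $\|\delta_t\|\le2H$, $\|Z_{t,k}\|\le2kH$ and $E\|Z_{t,k}\|^2\le kH^2$.

**Lemma 6.2.** *For $K\ge0$ and $t>k$, let $\hat Z_{t,k}=(\|Z_{t,k}\|-4H\sqrt{kK})_+$. Then*
$$E[\hat Z_{t,k}^2\mid\mathcal F_\tau]^{1/2}\le E[\hat Z_{t,k}^4\mid\mathcal F_\tau]^{1/4}\le4H\sqrt k\,e^{-K/2}.$$

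**Proof.** Pinelis (1994, Theorem 3.5) shows that a sum $Z$ of $k$ Hilbert-space martingale differences, each of norm at most $B$, satisfies $\Pr(\|Z\|\ge y)\le2e^{-y^2/(2kB^2)}$. Applied conditionally with $B=2H$, this gives
$$\Pr(\hat Z_{t,k}>y\mid\mathcal F_\tau)\le2e^{-2K}e^{-y^2/(8kH^2)}.$$
Integrating against $4y^3\,dy$ bounds the fourth moment by $256k^2H^4e^{-2K}$. **Q.E.D.**

Write $\|y\|_t^2=\langle y,P_ty\rangle$ and $M=D+\mathcal E$. Define
$$Y_{t,k}=\|G_\tau\|_t+\|G_\tau\|_\tau,\qquad X_k=\sum\nolimits'E\big[\|(P_t-P_\tau)G_\tau\|\,\|Z_{t,k}\|\big],\qquad X=\frac1N\sum_kp_kX_k .$$

**Lemma 6.3.** *For every rule,*
$$M\le C(\mathcal E+X),\qquad\Big(\sum\nolimits'EY_{t,k}^2\Big)^{1/2}\le\chi_k\sqrt M.\tag{5}$$

**Proof.** Smoothness and Minkowski's inequality give
$$\Big(\sum\nolimits'E\|G_t-G_\tau\|^2\Big)^{1/2}\le kL\sqrt S.\tag{6}$$
We also have $\|G_\tau\|_t\le\|G_t\|_t+\sqrt{b_1}\|G_t-G_\tau\|$. The left side of the second claim is therefore at most $2\sqrt D+kL\sqrt{b_1S}\le\chi_k\sqrt M$.

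For the first claim, let $\bar G_t$ and $\xi_t$ be the moving averages of $G_t$ and $\delta_t$ formed as in S1. Put $u_t=\bar G_t-G_t$, so that $m_t=G_t+u_t+\xi_t$. Summing the descent inequality for $L$-smooth functions gives
$$D\le\Delta+\tfrac12LS+\Big|E\sum_t\langle G_t,P_tu_t\rangle\Big|+\Big|E\sum_t\langle G_t,P_t\xi_t\rangle\Big|.\tag{7}$$

Since $u_1=-\beta G_1$ and $u_t=\beta(u_{t-1}+G_{t-1}-G_t)$, Minkowski's inequality yields
$$E\sum_t\|u_t\|^2\le2NH^2+2N^2L^2S.\tag{8}$$
By Cauchy–Schwarz, the third term of (7) is at most $\sqrt{2D\mathcal E}\le D/2+\mathcal E$.

Comparing the coefficients of each $\delta_j$ shows that $\xi_t=N^{-1}\sum_kp_kZ_{t,k}$. Fix $k$. The indices $t\le k$ contribute at most $k^{3/2}b_1H^2$ to $|E\sum_t\langle G_t,P_tZ_{t,k}\rangle|$. For $t>k$,
$$\langle G_t,P_tZ_{t,k}\rangle=\langle G_\tau,P_\tau Z_{t,k}\rangle+\langle G_t-G_\tau,P_tZ_{t,k}\rangle+\langle(P_t-P_\tau)G_\tau,Z_{t,k}\rangle .$$
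The first term has mean zero. By (6), the second contributes at most $k^{3/2}LH(S\sum_tb_t^2)^{1/2}$ in total. The third contributes at most $X_k$.

By (3), the last term of (7) is thus at most
$$C\sqrt N\Big[b_1H^2+LH\Big(S\sum_tb_t^2\Big)^{1/2}\Big]+X\le C\mathcal E+X .$$
Substituting these bounds into (7) proves the claim. **Q.E.D.**

#### 6.2.2 Proof of Theorem 3.1

The first inequality of (1) follows from A4.

Fix $k$, drop the subscripts on $Y,Z,\hat Z$, and let $R=\|\sqrt{\eta_t}-\sqrt{\eta_\tau}\|_\infty$. Factoring $\eta_t-\eta_\tau$ as a difference of squares gives
$$\|(P_t-P_\tau)G_\tau\|\le RY.$$
If $W=0$, then $X=0$ by (4), and (1) follows from (5). So assume $W>0$.

By (4) and (5), $\sum'E[RY]\le\chi_k^2\sqrt{NWM}$. Using $\|Z\|\le2kH$ and (3), we obtain
$$X\le CH\sqrt{NWM}.\tag{9}$$
Using $\|Z\|\le4H\sqrt{kK}+\hat Z$ instead, we obtain
$$X_k\le4\chi_k^3NH\sqrt{KWM}+\sum\nolimits'E[RY\hat Z].$$

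We bound the last sum in two ways. First, A4 gives $P_t\preceq\kappa P_\tau$. Hence $Y\le2\sqrt\kappa\|G_\tau\|_\tau$, and this upper bound is $\mathcal F_\tau$-measurable. By (4) and Lemma 6.2,
$$\sum\nolimits'E[RY\hat Z]\le\Big(\sum\nolimits'ER^2\Big)^{1/2}\Big(\sum\nolimits'E[Y^2\hat Z^2]\Big)^{1/2}\le8\chi_k^2NH\sqrt{e^{-K}\kappa WM}.$$
Second, $R^2\le b_\tau$. By (5) and Lemma 6.2,
$$\sum\nolimits'E[RY\hat Z]\le\Big(\sum\nolimits'EY^2\Big)^{1/2}\Big(\sum\nolimits'b_\tau E\hat Z^2\Big)^{1/2}\le4\chi_k^2NH\sqrt{e^{-K}\kappa\Gamma M/N}.$$

Choose $K=\log\big(e+\min\{\kappa,\kappa\Gamma/(NW)\}\big)\ge1$. Then $e^{-K}\min\{\kappa W,\kappa\Gamma/N\}\le W$, and so $X\le CH\sqrt{KWM}$. Together with (5) and (9), this gives
$$M\le C\mathcal E+CH\sqrt{\min\{N,K\}\,WM}.$$
Young's inequality proves (1).

For the last assertion, note that $E\|\xi_t\|^2\le H^2/N$. By (8),
$$S\le3b_1D+6b_1^2(NH^2+N^2L^2S)+\frac{3H^2}N\sum_tb_t^2 .$$
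If $NLb_1\le c\le1/4$, this implies
$$NLS\le6cD+12cNH^2b_1+6LH^2\sum_tb_t^2.$$
For small enough $c$, the multiple of $D$ is absorbed into the left side of the bound on $D$. **Q.E.D.**

#### 6.2.3 Proof of the upper bound in Theorem 4.1

Now let $R=\|P_t-P_\tau\|_{\rm op}$ and $B=\|(P_t-P_\tau)G_\tau\|$. Then $\sum'ER\le kV$, and
$$B\le\sqrt{b_\tau}\,Y,\qquad B\le HR,\qquad B\le R\|G_\tau\|_\tau/\sqrt{\gamma_\tau}.\tag{10}$$
The first bound gives $X_k\le\chi_kH\sqrt{k\kappa\Gamma M}$, and the second gives $X_k\le2k^2H^2V$. By (3),
$$X\le CH\sqrt{\kappa\Gamma M/N},\qquad X\le CNH^2V.\tag{11}$$

The geometric mean of the first and third bounds in (10) is $B\le\kappa^{1/4}(RY\|G_\tau\|_\tau)^{1/2}$. Hölder's inequality with exponents $2,4,4$, followed by (5) and Lemma 6.2, gives
$$\sum\nolimits'E[B\hat Z]\le\kappa^{1/4}(kV)^{1/2}(\chi_k^2M)^{1/4}D^{1/4}\cdot4H\sqrt k\,e^{-K/2}.$$
Also, $4H\sqrt{kK}\sum'EB\le4k^{3/2}\sqrt K\,H^2V$. Therefore
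$$X\le CH^2\sqrt{NK}\,V+CH\big(\sqrt\kappa\,e^{-K}VM\big)^{1/2}.\tag{12}$$

Take $K=\log(1+\kappa/N)$. Since $x/(1+x)\le\log(1+x)$,
$$\sqrt\kappa\,e^{-K}\le\sqrt{N\kappa/(N+\kappa)}\le\sqrt{NK}.$$
Substituting each bound of (11) and (12) into (5) and applying Young's inequality proves (2). The upper bound on the floor follows because $\mathcal E/\Gamma\to0$ and $\|G_t\|\le H$. **Q.E.D.**

### 6.3 Proofs of the Lower Bounds

The examples use noise to push the first coordinate uphill. The height gained there pays for a steady descent in the second coordinate, which keeps the gradient away from zero.

#### 6.3.1 Proof of Auxiliary Lemmas

We work in $\mathbb R^3$ with $x_1=0$ and an objective that ignores the third coordinate. Let $\varepsilon_t$ be independent uniform signs, let $\sigma=H/2$, and fix $\omega\in\{e_1,e_3\}$. Set
$$g_t=G_t-\sigma\varepsilon_t\omega,\qquad\zeta_t=\beta\zeta_{t-1}+(1-\beta)\varepsilon_t,\qquad\zeta_0=0.$$
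Thus $m_t=\bar G_t-\sigma\zeta_t\omega$ and $|\zeta_t|\le1$.

All partial derivatives of the objective will lie in $[0,H/4]$. Hence $\varepsilon_t=-\operatorname{sign}\langle g_t,\omega\rangle$, and any rule based on $\varepsilon_1,\dots,\varepsilon_t$ is admissible in S2.

Fix an integer $J\in[1,N]$. Let $\ell$ be the largest odd integer not exceeding $N/J$, and put $n=J\ell$, so that $N/3\le n\le N$. Divide time into *cycles* of length $2n$, and divide the first half of each cycle into $J$ groups of $\ell$ steps.

A cycle is *triggered* if the signs in every group have positive sum. This has probability $2^{-J}$ and is known at position $n$. Positions $n,\dots,2n-1$ of a triggered cycle are called *active*.

**Lemma 6.4.** *At each of the positions $n,\dots,2n-1$ of a cycle,*
$$E[\zeta_t\mid\text{the cycle is triggered}]\ge\bar\zeta:=\tfrac1{24}\sqrt{J/N}.$$

**Proof.** A sum $\Sigma$ of $\ell$ independent signs has $E\Sigma^2=\ell$ and $E\Sigma^4\le3\ell^2$. Hölder's inequality gives $E|\Sigma|\ge\sqrt{\ell/3}$.

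Conditionally on the trigger, the first $n$ signs of the cycle therefore have equal means, whose sum is at least $J\sqrt{\ell/3}\ge\sqrt{NJ}/3$. All other signs have conditional mean zero. Each of these $n$ signs enters $\zeta_t$ with weight at least $\beta^{2(N-1)}/N\ge e^{-2}/N$. The claim follows from $3e^2<24$. **Q.E.D.**

A *cycle rule* sets $P_t=\gamma B_t$, where $I\preceq B_t\preceq\kappa I$ and $B_te_2=e_2$. The matrix $B_t$ equals a fixed rest value at inactive steps, and depends only on the position in the cycle at active steps. For $\mu\in(0,H/4]$, define
$$y_t=\sigma\zeta_t\langle e_1,P_t\omega\rangle-\mu\langle e_1,P_te_1\rangle .$$

**Lemma 6.5.** *Suppose that $E\sum y_t\ge2n\gamma a$ over every cycle, for some $a>0$. Fix $\vartheta\in(0,1]$. Run the rule for $\lfloor\vartheta T/(2n)\rfloor$ cycles, and keep it at rest afterwards. If $\gamma$ is small enough and $\Gamma=\gamma T$ is large enough, there is an objective satisfying A1–A3 for which, with probability at least $1/2$,*
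$$\min_{t\le T}\|\nabla f(x_t)\|^2\ge\nu^2:=\min\{H^2/16,\ \vartheta\mu a/4\}.$$

**Proof.** In this proof, $C'$ may depend on all fixed parameters, but not on $\gamma$, $t$ or $T$.

*The objective.* Put $\bar x=\vartheta a\Gamma$, and define two functions of one variable.

- Let $\psi(0)=0$. Its derivative equals $\mu$ on $(-\infty,\bar x/4]$, equals $0$ on $[\bar x/2,\infty)$, and is linear in between.
- Let $F=0$ on $(-\infty,-\Delta]$. Its derivative rises linearly from $0$ to $1$ on $[-\Delta,-\Delta/2]$, and equals $1$ afterwards.

Set
$$f(x)=F\big(\psi(x^{(1)})+\nu x^{(2)}\big).$$
Then $f(0)-\min f=3\Delta/4$, $0\le\partial_1f\le\mu$ and $0\le\partial_2f\le\nu$. It follows that $\|g_t\|\le H/\sqrt8+H/2\le H$.

The Lipschitz constant of $\nabla f$ is at most
$$\frac{2(\mu^2+\nu^2)}{\Delta}+\frac{4\mu}{\bar x}\le\frac L4+\frac{4\mu}{\bar x},$$
which is at most $L$ for large $\Gamma$.

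*Concentration.* Let $T_1=2n\lfloor\vartheta T/(2n)\rfloor$. For $t>T_1$, redefine $y_t=\sigma\zeta_t\langle e_1,P_t\omega\rangle$, which has mean zero. Put $U_t=\sum_{s\le t}y_s$. By hypothesis,
$$EU_t\ge\gamma a\min\{t,T_1\}-C'\gamma .$$

The variable $U_t$ is a function of $\varepsilon_1,\dots,\varepsilon_t$. Flipping one sign changes the sequence $(\zeta_s)$ by at most $2$ in $\ell_1$ norm, and changes at most $n$ of the matrices. It therefore changes $U_t$ by at most $C'\gamma$.

McDiarmid's inequality states that a function of $t$ independent variables with bounded differences $b$ falls below its mean by $r$ with probability at most $e^{-2r^2/(tb^2)}$. Take $r$ to be a large multiple of $\gamma t^{2/3}$ and sum over $t$. With probability at least $1/2$,
$$U_t\ge\gamma\big(a\min\{t,T_1\}-C't^{2/3}\big)\qquad\text{for all }t\le T.\tag{13}$$
We work on this event.

*The first coordinate.* Its increment is
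$$x^{(1)}_{t+1}-x^{(1)}_t=\sigma\zeta_t\langle e_1,P_t\omega\rangle-\langle e_1,P_te_1\rangle\,\bar G_t^{(1)} .$$
Since $\bar G^{(1)}_t\le\mu$, we have $x^{(1)}_{t+1}\ge U_t$ for $t\le T_1$. We claim that
$$x^{(1)}_{t+1}\ge U_t-\kappa\gamma N\mu\qquad\text{for all }t\le T.\tag{14}$$

For large $T$, (13) makes the right side of (14) at least $\bar x/2$ whenever $T_1\le t\le T$. Let $t>T_1$, and suppose (14) holds up to $t-1$. For $T_1<s\le t$ we then have $\partial_1f(x_s)=0$, so $\bar G^{(1)}_s\le\beta^{s-T_1}\mu$. Summing the increments proves (14) at $t$.

*The gradient.* We have $\min\{t,T_1\}\ge\vartheta t-2n$. Thus (13) and (14) give $x^{(1)}_{t+1}\ge\gamma\vartheta at/4-C'\gamma$ for $0\le t\le T$.

Moreover, $\psi(x)\ge\mu\min\{x,\bar x/4\}$ and $x^{(2)}_{t+1}\ge-\gamma\nu t$. Therefore, for small $\gamma$,
$$\psi(x^{(1)}_{t+1})+\nu x^{(2)}_{t+1}\ge\gamma t\,(\vartheta\mu a/4-\nu^2)-C'\gamma\ge-\Delta/2 .$$
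Hence $F'=1$ along the whole trajectory, and $\partial_2f(x_t)=\nu$ for every $t\le T$. **Q.E.D.**

#### 6.3.2 Proof of Theorem 3.2

Take $\omega=e_1$, so the third coordinate can be dropped. Choose $A\in(0,\kappa-1]$ and put $\lambda=2^{-J}A$. All stepsizes equal $\gamma$, except that at active position $n+i$ the first coordinate uses
$$\gamma(1+A\phi_i^2),\qquad\phi_i=\min\{i+1,\,n-i\}/n,\qquad0\le i<n .$$

*Gain.* Since $\sum_i\phi_i\ge n/4$, Cauchy–Schwarz gives $\sum_i\phi_i^2\ge n/16$. Let $\mu=\sigma\bar\zeta\min\{1,\lambda\}/100$. Using $E\zeta_t=0$ for the baseline stepsize and Lemma 6.4 for the excess, each cycle satisfies
$$E\sum y_t\ge-2n\gamma\mu+\frac{n\gamma\lambda}{16}(\sigma\bar\zeta-\mu)\ge\frac{n\gamma\lambda\sigma\bar\zeta}{25}.$$
Lemma 6.5 applies with $a=\lambda\sigma\bar\zeta/50$ and gives
$$\nu^2\ge cH^2\min\big\{1,\ \vartheta\lambda\min\{1,\lambda\}J/N\big\}.\tag{15}$$

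*Oscillation.* A triggered cycle has total variation at most $2A\gamma$. The map $\phi\mapsto\sqrt{\gamma(1+A\phi^2)}$ is $\sqrt{A\gamma}$-Lipschitz. The squared increments of $\sqrt\eta$ in that cycle therefore sum to at most $(n+1)A\gamma/n^2\le6A\gamma/N$.

There are at most $3\vartheta T/(2N)$ cycles, and each is triggered with probability $2^{-J}$. With Lemma 6.1,
$$\max\{W,V,NQ\}\le9\lambda\vartheta\Gamma/N.\tag{16}$$
Only one coordinate of $\eta_t$ changes, so $E[\text{Term B}]=V$.

*Parameters.* Set
$$A=\kappa-1,\qquad J=\max\Big\{1,\Big\lfloor\min\Big\{N,\ \log_2\kappa,\ \log_2\frac{\kappa}{Nw}\Big\}\Big\rfloor\Big\},\qquad\vartheta=\frac{Nw}{9\lambda}.$$
Then $2^J\le\min\{\kappa,\,2\kappa/(Nw)\}$. Hence $\lambda\ge\max\{1/2,\,Nw/4\}$ and $\vartheta\le1$. Also, $Jw\ge c\,\Phi(w)$. Now (16) gives assertion 2, and (15) gives assertion 3.

*Squared gradients.* Keep the third coordinate and give it the additional noise $(H/4)\varepsilon_t'\mathbf 1\{\varepsilon_t=1\}$, where the $\varepsilon'_t$ are further independent signs. The square of this coordinate reveals $\varepsilon_t$. The noise remains i.i.d. and centered, $\|g_t\|^2\le11H^2/16$, and the first two coordinates evolve as before. **Q.E.D.**

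#### 6.3.3 Proof of Corollaries 3.1 and 3.2

For Corollary 3.1, Lemma 6.1 gives $W\le w\Gamma$. The upper bound follows from Theorem 3.1, the monotonicity of $\Phi$, and $\|G_t\|\le H$. The example of Theorem 3.2 meets all the constraints and gives the lower bound.

For Corollary 3.2, the constraint implies $Q\le\rho^2\Gamma/2$. Thus $W/\Gamma\le\min\{N\rho^2/2,\,2/N\}$, and Theorem 3.1 gives the upper bound.

For the lower bound, use the rule of Appendix 6.3.2 with $J=1$, $\vartheta=1$ and $A=\min\{1,\rho N/6\}$. Consecutive stepsizes are at least $\gamma$ and differ by at most $2A\gamma/n\le\rho\gamma$, so the constraint holds. Since $\lambda=A/2$, (15) gives
$$\nu^2\ge cH^2A^2/N\ge cH^2\min\{N\rho^2,1/N\}.$$
**Q.E.D.**

#### 6.3.4 Proof of the lower bound in Theorem 4.1

If $\kappa<25$, then $\Lambda\le\sqrt\kappa<5$, and Theorem 3.2 with $w=\min\{v,\kappa/N\}$ suffices. Assume $\kappa\ge25$, and set
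$$J=\max\Big\{1,\Big\lfloor\min\Big\{N,\ \log_2\frac{\kappa-1}{12N}\Big\}\Big\rfloor\Big\},\qquad\lambda=\min\Big\{\frac{\kappa-1}{2^J},\ \frac{12N}J\Big\},\qquad A=2^J\lambda .$$
If $J\ge2$, then $\lambda=12N/J$. If $J=1$, then $\lambda=\min\{(\kappa-1)/2,\,12N\}$. In both cases $\lambda\ge12$, $A\le\kappa-1$, and
$$J\lambda\ge c\min\{\kappa,N\},\qquad J^2\lambda\ge c\min\{\kappa,NJ\}\ge c\Lambda^2.\tag{17}$$
The last step uses $J\ge c\min\{N,\log(1+\kappa/N)\}$ and $\Lambda^2\le\kappa$.

Take $\omega=e_3$. Choose $\theta\in(0,\pi/6]$ with $\sin^2\theta=3/\lambda$, and let $\omega'=e_1\sin\theta+e_3\cos\theta$. The cycle rule is
$$P_t=\gamma(I+A\,e_3e_3^\top)\ \text{ at rest},\qquad P_t=\gamma(I+A\,\omega'\omega'^\top)\ \text{ at active steps}.$$

*Gain.* Let $\mu=\sigma\bar\zeta/(4\sin\theta)$. Then $\mu^2=cH^2J\lambda/N$, and $\mu\le H/96$ because $J\lambda\le12N$. By Lemma 6.4 and $\cos\theta\ge1/2$, each cycle satisfies
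$$E\sum y_t\ge-2n\gamma\mu+n\gamma\lambda\sin\theta\,\big(\sigma\bar\zeta/2-\mu\sin\theta\big)=n\gamma\mu .$$
So Lemma 6.5 applies with $a=\mu/2$.

*Oscillation.* We have $\|\omega'\omega'^\top-e_3e_3^\top\|_{\rm op}=\sin\theta$, and a triggered cycle makes two switches, or at most two if it is the first cycle. Hence
$$V\le\frac{3\vartheta T}{2N}\cdot2^{-J}\cdot2A\gamma\sin\theta=\frac{3\sqrt{3\lambda}\,\vartheta\Gamma}{N}.$$
The choice $\vartheta=\min\{1,\ vN/(3\sqrt{3\lambda})\}$ ensures $V\le v\Gamma$. Lemma 6.5 and (17) now give
$$\nu^2\ge cH^2\min\big\{1,\ J\lambda/N,\ vJ\sqrt\lambda\big\}\ge cH^2\min\{1,\ \kappa/N,\ \Lambda v\}.$$
**Q.E.D.**
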